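# Sharp Multi-Point Inequalities for the Gauge of Uniform Convexity: Copositive Matrices, Triangle-Free Graphs and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for Bregman-type algorithms use a form of Jensen's inequality in which one term $\alpha_i\alpha_j\rho(\|x_i-x_j\|)$ is subtracted, where $\rho$ is the gauge of uniform convexity. We determine which combinations of such terms can be subtracted simultaneously, with the same gauge. Nonnegative coefficients $w_{ij}$ are permitted for all convex functions on all normed spaces if and only if the matrix $(1-2w_{ij})$, with unit diagonal, is copositive. In particular, a set of pairs is permitted if and only if it contains no triangle. These conditions are already necessary for strongly convex functions with Lipschitz gradient on Euclidean spaces. We then study the best coefficient for all pairs, and any number of points, in a fixed space. It equals $1$ on the line, it equals $1/2$ exactly when the space is infinite-dimensional, and it equals $(d+1)/(2d)$ in Euclidean space of dimension $d\ge 3600$. We apply the results to dual averages in reflexive Banach spaces.

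**2020 Mathematics Subject Classifications:** 26B25, 46B20, 47J25, 05C35

**Key Words and Phrases:** Gauge of uniform convexity, Jensen's inequality, Bregman distance, copositive matrix, Motzkin–Straus theorem.

## 1. Introduction

Let $E$ be a real normed space, $C\subseteq E$ a convex set and $f:C\to\mathbb R$ a convex function with gauge of uniform convexity $\rho$ (see Definition 1). Write $\Delta_n$ for the set of probability vectors in $\mathbb R^n$. The Jensen gap of $x_1,\dots,x_n\in C$ and $\alpha\in\Delta_n$ is
$$J_f=\sum_i\alpha_if(x_i)-f\Big(\sum_i\alpha_ix_i\Big).$$
A standard tool in the analysis of iterative methods is the estimate
$$J_f\ge\alpha_i\alpha_j\,\rho(\|x_i-x_j\|)\qquad\text{for each single pair } i\ne j. \tag{1}$$
For powers of a uniformly convex norm, the two-point form appears in Xu [1]. Chang, Kim and Wang [2] gave a many-point form for the squared norm, and Naraghirad and Yao [3] stated (1) for uniformly convex functions. In a Hilbert space, $f=\|\cdot\|^2$ has $\rho(t)=t^2$, and $J_f$ equals the sum of the right-hand sides of (1) over all pairs. Thus (1) can discard most of the gap.

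Several refinements are known. Merentes and Nikodem [4] bounded the gap of a strongly convex function by a variance, which in inner product spaces is a sum over all pairs. For a general gauge on the real line, Sayyari [5] summed over pairs of consecutive points. Bounds involving distances to the barycenter are discussed by Abramovich [6]. For powers of norms, Naor and Oleszkiewicz [7] compared pairwise and centered moments.

Recently, Jude, Ugwunnadi, Ali and Aphane [8] studied an inertial Tseng method containing the step
$$t_n=\nabla f^*\Big(\eta_n\nabla f(z_n)+\delta_n\nabla f(u_n)+\xi_n\nabla f(w_n)+\sum_{i=1}^N\sigma_{i,n}\nabla f(Q_{\tau_n}B^f_{i,\tau_n}w_n)\Big). \tag{2}$$
Their estimate (57) subtracts $N+2$ gauge terms at once, one for each pair containing $z_n$. The lemma they quote, which is (1), provides only one. This suggests three questions.

(i) Which sets of pairs can be used simultaneously in (1), and with which coefficients?

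(ii) If all pairs are used, how does the best coefficient depend on the space?

(iii) Which gauges allow all pairs with coefficient $1$ in every space?

Theorem 1 answers (i) completely. The only obstruction to using a set of pairs is a triangle, so the simultaneous subtraction in [8] is valid. Theorem 2 answers (ii) for the line, for every infinite-dimensional space, and for Euclidean spaces of dimension at least $3600$. Theorem 3 answers (iii). To our knowledge, these questions have not been treated before for a general gauge.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\ell_2^d=(\mathbb R^d,|\cdot|)$. A chord of $C$ is a segment with both ends in $C$.

**Definition 1.** For $x,y\in C$ and $\lambda\in(0,1)$, put
$$\Gamma_f(x,y,\lambda)=\frac{\lambda f(x)+(1-\lambda)f(y)-f(\lambda x+(1-\lambda)y)}{\lambda(1-\lambda)}.$$
The *gauge of uniform convexity* of $f$ on $C$ is
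$$\rho(t)=\inf\{\Gamma_f(x,y,\lambda):x,y\in C,\ \|x-y\|=t,\ 0<\lambda<1\},$$
where $\inf\emptyset=+\infty$. When $C$ is a ball, this is the gauge used in [3, 8]. We do not require $\rho$ to be positive.

**Definition 2.** A *coefficient matrix* is a symmetric $n\times n$ matrix $W=(w_{ij})$, $n\ge2$, with nonnegative entries and zero diagonal. Its *Lagrangian* is
$$L(W)=\max_{\beta\in\Delta_n}\sum_{i<j}w_{ij}\beta_i\beta_j.$$

A symmetric matrix is *copositive* if its quadratic form is nonnegative on $\Delta_n$. Thus $(1-2w_{ij})$ is copositive if and only if $L(W)\le1/4$.

**Definition 3.** For $E\ne\{0\}$, let $c(E)$ be the largest constant $c$ such that
$$J_f\ge c\sum_{i<j}\alpha_i\alpha_j\,\rho(\|x_i-x_j\|)$$
for all convex $C\subseteq E$, all convex $f:C\to\mathbb R$, all $n$, all $x_1,\dots,x_n\in C$ and all $\alpha\in\Delta_n$.

**Lemma 1.** [9, Proposition 3.5.1] *The function $\rho(t)/t^2$ is nondecreasing on $(0,\infty)$.*

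This result goes back to Vladimirov, Nesterov and Chekanov. It is applied here to $f$ extended by $+\infty$ outside $C$.

**Lemma 2.** [10] *If $W$ is the adjacency matrix of a graph whose largest clique has $\omega$ vertices, then $L(W)=\frac12(1-\frac1\omega)$.*

**Lemma 3.** [11] *If $E$ is infinite-dimensional, $d\ge1$ and $\eta>0$, then $\mathbb R^d$ can be identified with a subspace of $E$ on which $|x|\le\|x\|\le(1+\eta)|x|$.*

**Lemma 4.** *Let $e_1,\dots,e_n$ have mutual distances $1$ in a strictly convex space. Every chord of length $1$ of their convex hull joins two of the $e_i$.*

*Proof.* Let the ends be $x=\sum_i\lambda_ie_i$ and $y=\sum_j\mu_je_j$. The unit vector $x-y=\sum_{i,j}\lambda_i\mu_j(e_i-e_j)$ is a convex combination of vectors of norm at most $1$. Hence all $e_i-e_j$ with $\lambda_i\mu_j>0$ coincide, so only one $\lambda_i$ and one $\mu_j$ are positive. ∎

## 3. Main Results

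We use the following setting.

(A1) $E\neq\{0\}$ is a real normed space, $C\subseteq E$ is convex, and $f:C\to\mathbb R$ is convex with gauge $\rho$.

(A2) $x_1,\dots,x_n\in C$ and $\alpha\in\Delta_n$. We put
$$D_{ij}=\|x_i-x_j\|^2,\qquad \rho_{ij}=\rho(\|x_i-x_j\|),\qquad Q=\sum_{i<j}\alpha_i\alpha_j\rho_{ij}.$$

The numbers $\rho_{ij}$ are finite, and $\rho_{ii}=0$. Our first lemma replaces the function by a system of radii.

**Lemma 5.** *Assume (A1) and (A2), with all $\alpha_i>0$. There are $r_1,\dots,r_n\ge0$ such that*
$$J_f=\sum_i\alpha_ir_i^2\qquad\text{and}\qquad\rho_{ij}\le(r_i+r_j)^2\quad\text{for all } i,j. \tag{3}$$

*Proof.* The point $m=\sum_i\alpha_ix_i$ lies in the relative interior of the polytope $\operatorname{conv}\{x_1,\dots,x_n\}$. Hence there is an affine function $\ell\le f$ on this polytope with $\ell(m)=f(m)$. Put $r_i=(f(x_i)-\ell(x_i))^{1/2}$. This gives the identity in (3).

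Subtracting $\ell$ does not change $\Gamma_f$. Therefore, for $0<\lambda<1$,
$$0\le(f-\ell)(\lambda x_i+(1-\lambda)x_j)\le\lambda r_i^2+(1-\lambda)r_j^2-\lambda(1-\lambda)\rho_{ij}.$$
Thus $\rho_{ij}\le r_i^2/(1-\lambda)+r_j^2/\lambda$. The infimum of the right-hand side is $(r_i+r_j)^2$. ∎

The next lemma supplies nearly extremal functions with strong regularity.

**Lemma 6.** *Let $n\ge2$, $R\ge1$ and $\varepsilon>0$. Let $e_1,\dots,e_n$ be the vertices of a regular simplex $\Sigma\subset\ell_2^{n-1}$ with unit edges and center $0$. There is a strongly convex $f:\mathbb R^{n-1}\to\mathbb R$ with Lipschitz gradient such that:*

*(i) its gauge on the closed ball $B_R$ satisfies $\rho(1)\ge1$;*

*(ii) at the points $e_1,\dots,e_n$, we have $J_f\le\frac14+2\varepsilon$ for every $\alpha\in\Delta_n$.*

*Proof.* Note that $|e_i|<1$. The number $s_0=|e_1|^2-\frac14$ is the minimum of $|z|^2$ on each edge of $\Sigma$. Choose a convex nondecreasing $h\in C^2(\mathbb R)$ with $h\ge-\varepsilon$ and $h(s)=s-s_0$ for $s\ge s_0$. Define
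$$g(x)=h(|x|^2)+\varepsilon|x|^2,\qquad\psi(x)=\operatorname{dist}(x,\Sigma)^2,\qquad f=g+M\psi,$$
where $M>0$ is chosen below. We have $\nabla\psi=2(I-P)$, where $P$ is the projection onto $\Sigma$. Hence $f$ is strongly convex and has Lipschitz gradient. Since $f\ge-\varepsilon$ and $f(e_i)\le\frac14+\varepsilon$, (ii) holds.

For a convex $C^1$ function $F$, set $\phi(t)=F(y+t(x-y))$. Then
$$\Gamma_F(x,y,\lambda)=\int_0^1\big[\phi'(\lambda+\tau(1-\lambda))-\phi'(\tau\lambda)\big]\,d\tau.$$
This extends $\Gamma_F$ continuously to the compact set
$$Z=\{(x,y,\lambda)\in B_R\times B_R\times[0,1]:|x-y|=1\}.$$
The integrand is continuous and nonnegative. If $\Gamma_F=0$, its values at $\tau=0$ and $\tau=1$ show that $\phi'(0)=\phi'(1)$.

Suppose that $\Gamma_\psi(x,y,\lambda)=0$ at a point of $Z$. Then
$$\langle(I-P)x-(I-P)y,\,x-y\rangle=0.$$
Since $I-P$ is firmly nonexpansive, $x-Px=y-Py=:\nu$. Thus $|Px-Py|=1$, and $[Px,Py]$ is an edge of $\Sigma$ by Lemma 4.

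Since $0\in\Sigma$, the projection inequality gives $\langle\nu,Px\rangle\ge0$ and $\langle\nu,Py\rangle\ge0$. Every point of $[x,y]$ has the form $z+\nu$ with $z$ on this edge, and so
$$|z+\nu|^2\ge|z|^2\ge s_0.$$
Consequently $g=(1+\varepsilon)|\cdot|^2-s_0$ on $[x,y]$, and $\Gamma_g(x,y,\lambda)=1+\varepsilon$.

It follows that $\Gamma_\psi>0$ on the compact set $Z\cap\{\Gamma_g\le1\}$. Choose $M$ so that $M\Gamma_\psi\ge1$ there. Then $\Gamma_f=\Gamma_g+M\Gamma_\psi\ge1$ on all of $Z$, which proves (i). ∎

**Theorem 1.** *Let $W$ be a coefficient matrix. Under (A1) and (A2),*
$$\sum_{i<j}w_{ij}\alpha_i\alpha_j\,\rho(\|x_i-x_j\|)\le4L(W)\,J_f. \tag{4}$$
*The constant $4L(W)$ is optimal for every $W$, even among restrictions to a ball of strongly convex functions with Lipschitz gradient on $\ell_2^{n-1}$. Consequently, the inequality*
$$f\Big(\sum_i\alpha_ix_i\Big)\le\sum_i\alpha_if(x_i)-\sum_{i<j}w_{ij}\alpha_i\alpha_j\,\rho(\|x_i-x_j\|) \tag{5}$$
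*holds for all data satisfying (A1) and (A2) if and only if $(1-2w_{ij})$ is copositive.*

*Proof.* Deleting indices does not increase $L=L(W)$, so we may assume that all $\alpha_i>0$. Take the radii of Lemma 5 and put $\bar r=\sum_i\alpha_ir_i$. By homogeneity,
$$\sum_{i<j}w_{ij}(\alpha_ir_i)(\alpha_jr_j)\le L\bar r^{\,2}.$$
Testing Definition 2 with $\beta_i=\beta_j=\frac12$ gives $w_{ij}\le4L$. Since $(r_i+r_j)^2=4r_ir_j+(r_i-r_j)^2$, we obtain
$$\begin{aligned}
\sum_{i<j}w_{ij}\alpha_i\alpha_j\rho_{ij}
&\le4L\bar r^{\,2}+4L\sum_{i<j}\alpha_i\alpha_j(r_i-r_j)^2\\
&=4L\sum_i\alpha_ir_i^2=4LJ_f.
\end{aligned}$$

For optimality, take $f$ and $x_i=e_i$ from Lemma 6, and let $\alpha$ attain $L$. The left-hand side of (4) is at least $L$, while $J_f\le\frac14+2\varepsilon$. Let $\varepsilon\to0$. ∎

Combining Theorem 1 with Lemma 2 gives the following.

**Corollary 1.** *Let $G$ be a graph on $\{1,\dots,n\}$ with clique number $\omega\ge2$. Under (A1) and (A2),*
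$$J_f\ge\frac{\omega}{2(\omega-1)}\sum_{\{i,j\}\in G}\alpha_i\alpha_j\,\rho(\|x_i-x_j\|),$$
*where the sum runs over the edges. The coefficient is optimal for every $G$, and it equals $1$ if and only if $G$ contains no triangle.*

The extremal examples for $n$ points use dimension $n-1$. To bound $c(E)$ in a fixed dimension, we must control arbitrarily many points and an arbitrary gauge. The next lemma reduces any counterexample to a configuration whose radii are nearly equal.

**Lemma 7.** *Let $k>1$, and suppose that $c(E)<(k+1)/(2k)$. Then there are finitely many points $x_i\in E$, a probability vector $\beta$ with positive entries, numbers $r_i>0$ with $\sum_i\beta_ir_i=1$, and a function $\Lambda:(0,\infty)\to(0,\infty)$ with the following properties.*

*(i) $\Lambda(u)$ is nondecreasing, $\Lambda(u)/u^2$ is nonincreasing, and $\Lambda(2)=1$.*

*(ii) The numbers*
$$s_{ij}=1-\frac{\|x_i-x_j\|^2}{\Lambda(r_i+r_j)},\qquad\delta_{ij}=\frac{(r_i-r_j)^2}{r_ir_j}$$
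*satisfy $0\le s_{ij}\le1$ and, for every $i$,*
$$\sum_j\beta_j\Big(s_{ij}+\frac{k-1}{4(k+1)}\,\delta_{ij}\Big)<\frac1{k+1}. \tag{6}$$

*(iii) With $b=(\sqrt k+1)/(\sqrt k-1)$, we have $b^{-1}\le r_i\le b$. On $[2/b,2b]$, the function $\Lambda$ is $b$-Lipschitz and takes values in $[b^{-2},b^2]$.*

*Proof.* Put $K=2k/(k+1)$. There are data as in (A1) and (A2), with positive weights, such that $Q>KJ_f$. Slightly increasing the radii of Lemma 5, we obtain $r_i>0$ with
$$\rho_{ij}\le(r_i+r_j)^2,\qquad Q>K\sum_i\alpha_ir_i^2. \tag{7}$$
Since $Q>0$, the points do not all coincide. Define
$$\Lambda(u)=\max_{D_{pq}>0}D_{pq}\min\{1,u^2/\rho_{pq}\},$$
where $u^2/0=+\infty$. This function has both monotonicity properties in (i).

We claim that, for $u=r_i+r_j$,
$$D_{ij}\le\Lambda(u),\qquad\rho_{ij}\Lambda(u)\le u^2D_{ij}. \tag{8}$$
The first inequality follows from $\rho_{ij}\le u^2$. For the second, assume $\rho_{ij}>0$ and consider one term of the maximum. If $D_{pq}\le D_{ij}$, the term is at most $D_{ij}\le u^2D_{ij}/\rho_{ij}$. If $D_{pq}>D_{ij}$, Lemma 1 shows that it is at most $u^2D_{pq}/\rho_{pq}\le u^2D_{ij}/\rho_{ij}$. This proves (8).

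Hence $0\le s_{ij}\le1$ and $\rho_{ij}\le(1-s_{ij})(r_i+r_j)^2$. By (7),
$$\sum_{i,j}\alpha_i\alpha_j\big[(1-s_{ij})(r_i+r_j)^2-K(r_i^2+r_j^2)\big]>0.$$
Let $\beta$ be the probability vector proportional to $(\alpha_ir_i)$. The last inequality becomes
$$\sum_{i,j}\beta_i\beta_j\big[(1-s_{ij})(4+\delta_{ij})-K(2+\delta_{ij})\big]>0.$$
Since $s_{ij}\delta_{ij}\ge0$, it implies
$$\sum_{i,j}\beta_i\beta_j\Big(s_{ij}+\frac{K-1}{4}\delta_{ij}\Big)<1-\frac K2=\frac1{k+1}.$$

Replace $\beta$ by a minimizer of this quadratic form on $\Delta_n$, and delete the indices of weight zero. By the first-order optimality condition, every remaining weighted row sum equals the minimum. As $K-1=(k-1)/(k+1)$, this gives (6).

Rescale the radii and the argument of $\Lambda$ so that $\sum_i\beta_ir_i=1$. Then rescale the points and the values of $\Lambda$ so that $\Lambda(2)=1$. Neither operation changes $s_{ij}$ or $\delta_{ij}$. Thus (i) and (ii) hold.

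By Jensen's inequality, $\sum_j\beta_j/r_j\ge1$. Together with (6), this gives
$$r_i+\frac1{r_i}-2\le\sum_j\beta_j\delta_{ij}<\frac4{k-1}=b+\frac1b-2.$$
Hence $b^{-1}\le r_i\le b$. Property (i) gives
$$\min\{1,u^2/4\}\le\Lambda(u)\le\max\{1,u^2/4\}.$$
It also gives $0\le\Lambda(u')-\Lambda(u)\le\Lambda(u)\big((u'/u)^2-1\big)$ for $u'>u$. Therefore $\Lambda$ is locally Lipschitz, and almost everywhere on $[2/b,2b]$,
$$0\le\Lambda'(u)\le2\Lambda(u)/u\le\max\{2/u,u/2\}\le b.$$
This proves (iii). ∎

**Theorem 2.** *Every nonzero real normed space $E$ satisfies $\frac12\le c(E)\le1$. Moreover:*

*(i) If $\dim E=1$, then $c(E)=1$. If $E$ is strictly convex and $\dim E\ge2$, then $c(E)\le\frac34$.*

*(ii) $c(E)=\frac12$ if and only if $E$ is infinite-dimensional. If $\dim E=d<\infty$, then $c(E)\ge\frac12+\frac1{4\cdot9^d}$.*

*(iii) $c(\ell_2^d)\le\frac{d+1}{2d}$ for every $d$, and*
$$c(\ell_2^d)=\frac{d+1}{2d}\qquad\text{for every } d\ge3600.$$

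*Proof.* Corollary 1 for complete graphs gives $c(E)\ge\frac12$. A quadratic function on a line gives $c(E)\le1$.

(i) Let $E=\mathbb R$. We prove $J_f\ge Q$ by induction on the number of points of positive weight, after merging equal points. For at most two points, this follows from Definition 1.

Otherwise choose $x_1<x_2<x_3$ of positive weight. Write $x_2=(1-a)x_1+ax_3$ and $t=x_3-x_1$. Move $\alpha$ in the direction $(1-a,-1,a,0,\dots,0)$. The total mass and the barycenter stay fixed, so $J_f$ is affine along this line. The function $Q$ is quadratic along it, with leading coefficient
$$a(1-a)\rho(t)-(1-a)\rho(at)-a\rho((1-a)t).$$
By Lemma 1, this is at least
$$\rho(t)\big[a(1-a)-(1-a)a^2-a(1-a)^2\big]=0.$$
Hence $J_f-Q$ is concave on the part of the line in $\Delta_n$. Its minimum is attained at an endpoint, where one more weight vanishes. This completes the induction.

Now let $E$ be strictly convex with $\dim E\ge2$. By the intermediate value theorem on the unit sphere, $E$ contains a triangle with three unit sides. Let $f=\frac14$ at its vertices and $f=0$ at its other points. This function is convex, and $\rho(1)=1$ by Lemma 4. Equal weights at the vertices give $J_f=\frac14$ and $Q=\frac13$.

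(ii) Let $E$ be infinite-dimensional. Fix $n$ and $\varepsilon$, and take $f$ from Lemma 6 with $R=2$. For small $\eta\in(0,1)$, the points $(1+\eta)e_i$ with equal weights have $J_f\le\frac14+3\varepsilon$. Embed $\mathbb R^{n-1}$ in $E$ by Lemma 3, and let $C$ be the Euclidean ball $B_2$.

In the norm of $E$, these points have mutual distances at least $1+\eta$. Every chord of such a length has Euclidean length at least $1$, so $\Gamma_f\ge1$ on it by Lemmas 1 and 6. Thus
$$c(E)\,\frac{n-1}{2n}\le\frac14+3\varepsilon.$$
Letting $\varepsilon\to0$ and $n\to\infty$ gives $c(E)=\frac12$.

Next let $2\le d=\dim E<\infty$, and put $k=2\cdot9^d$. Suppose that $c(E)<(k+1)/(2k)$, and apply Lemma 7. Since $\sqrt k>12$, we have $b^4<2$. The points have diameter at most $b$. By comparison of volumes, a maximal subset with mutual distances greater than $b/4$ has at most $9^d$ elements. We can therefore partition the points into at most $9^d$ classes of diameter at most $b/2$.

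Within each class, $s_{ij}\ge1-b^4/4\ge\frac12$. The Cauchy–Schwarz inequality for the masses of the classes gives
$$\sum_{i,j}\beta_i\beta_js_{ij}\ge\frac1{2\cdot9^d}=\frac1k.$$
This contradicts (6). The case $d=1$ is covered by (i).

(iii) The upper bound follows from Lemma 6 with $n=d+1$ and equal weights. Let $d\ge3600$, suppose that the bound is strict, and apply Lemma 7 with $k=d$.

Regard $i,j$ as independent random indices with law $\beta$. Write $\mathbb E_i$, $\mathbb E_j$ and $\mathbb E$ for the partial and full averages. Put $\Lambda_{ij}=\Lambda(r_i+r_j)$ and
$$v=\operatorname{Var}(r_i),\qquad a_i=\mathbb E_j\Lambda_{ij}-\tfrac12\mathbb E\Lambda_{ij},\qquad\Psi_{ij}=\Lambda_{ij}-a_i-a_j.$$

*Step 1: estimates in terms of $v$.* An $l$-Lipschitz function of $r_i$ has variance at most $l^2v$. Since $b^4<2$, Lemma 7(iii) gives
$$a_i\ge b^{-2}-\tfrac12b^2>0,\qquad\operatorname{Var}(a_i)\le b^2v,\qquad\mathbb E\delta_{ij}\ge2b^{-2}v. \tag{9}$$
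Because $\Lambda$ is both nondecreasing and $b$-Lipschitz on $[2/b,2b]$, the function $H(u)=\Lambda(u)-bu/2$ is $(b/2)$-Lipschitz there. The operator $(I-\mathbb E_i)(I-\mathbb E_j)$ annihilates $r_i+r_j$, so
$$\Psi_{ij}=(I-\mathbb E_i)(I-\mathbb E_j)H(r_i+r_j).$$
Since $I-\mathbb E_i$ is an orthogonal projection in $L^2(\beta\otimes\beta)$,
$$\mathbb E\Psi_{ij}^2\le\mathbb E_i\operatorname{Var}_jH(r_i+r_j)\le\tfrac14b^2v. \tag{10}$$

*Step 2: use of the dimension.* We adapt the familiar trace bound for the rank of a matrix (see, for example, [12]). Let
$$N_{ij}=a_i+a_j-|x_i-x_j|^2.$$
The quadratic form of $N$ vanishes on the subspace $\{y:\sum_iy_i=0,\ \sum_iy_ix_i=0\}$, which has codimension at most $d+1$. Hence $N$, and also the congruent matrix $(\sqrt{\beta_i\beta_j}\,N_{ij})$, has at most $d+1$ positive eigenvalues.

The trace of the latter matrix is $2\mathbb Ea_i>0$, and it is at most the sum of the positive eigenvalues. By the Cauchy–Schwarz inequality,
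$$4(\mathbb Ea_i)^2\le(d+1)\,\mathbb EN_{ij}^2. \tag{11}$$

*Step 3: comparison.* The definition of $s_{ij}$ gives
$$N_{ij}=s_{ij}(a_i+a_j)+(1-s_{ij})(-\Psi_{ij}).$$
By convexity of the square, $N_{ij}^2\le2s_{ij}(a_i^2+a_j^2)+\Psi_{ij}^2$. Average this inequality and use (6) in each row to obtain
$$(d+1)\,\mathbb EN_{ij}^2<4\,\mathbb Ea_i^2-(d-1)\,\mathbb E(a_i^2\delta_{ij})+(d+1)\,\mathbb E\Psi_{ij}^2.$$
Together with (11), this yields
$$(d-1)\,\mathbb E(a_i^2\delta_{ij})<4\operatorname{Var}(a_i)+(d+1)\,\mathbb E\Psi_{ij}^2.$$
Substituting (9) and (10), we find
$$\frac{d-1}{2}\,(2b^{-4}-1)^2\,b^2v<\frac{d+17}{4}\,b^2v.$$
Thus $v>0$ and
$$2(2b^{-4}-1)^2<\frac{d+17}{d-1}. \tag{12}$$
For $d\ge3600$, we have $b^{-4}\ge(1-\frac2{61})^4\ge\frac{53}{61}$. The left-hand side of (12) is therefore at least $2(45/61)^2>1.08$. The right-hand side is less than $1.01$, a contradiction. ∎

**Remark 1.** For $d\ge3600$, Theorem 2(iii) shows that no number of points and no gauge can do worse than the $d+1$ vertices of a regular simplex. The constant equals $1/(4R_d^2)$, where $R_d=\sqrt{d/(2(d+1))}$ is Jung's bound for the circumradius of a set of diameter $1$. Part (i) extends the inequality of [5] from consecutive pairs to all pairs.

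We finally turn to question (iii). By Lemma 1, the monotonicity assumption below is the natural one for a gauge.

**Theorem 3.** *Let $\varphi:[0,\infty)\to[0,\infty)$ satisfy $\varphi(0)=0$, and let $\varphi(t)/t^2$ be nondecreasing. The following are equivalent.*

*(a) $\varphi(t)=\gamma t^2$ for some $\gamma\ge0$.*

*(b) Whenever (A1) and (A2) hold and $\rho\ge\varphi$, we have $J_f\ge\sum_{i<j}\alpha_i\alpha_j\varphi(\|x_i-x_j\|)$.*

*(c) Statement (b) holds for $E=\ell_2^2$ and $n=3$.*

*Proof.* (a)⇒(b). We shift mass between two indices, as in [10]. Put
$$F(\alpha)=J_f-\gamma\sum_{i<j}\alpha_i\alpha_jD_{ij}.$$
Suppose that $\alpha_p,\alpha_q>0$ with $p\neq q$, and transfer mass $t$ from $q$ to $p$. The sum becomes a quadratic in $t$ with leading coefficient $-D_{pq}$. Since $\rho\ge\varphi$, the function
$$t\mapsto f\Big(\sum_i\alpha_ix_i+t(x_p-x_q)\Big)-\gamma D_{pq}t^2$$
is convex. Hence $F$ is concave in $t$, and one of the two weights can be made zero without increasing $F$. Repeating this leads to a vertex of $\Delta_n$, where $F=0$.

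(b)⇒(c) is immediate.

(c)⇒(a). Let $\Sigma$ be an equilateral triangle with unit sides and center $0$. Choose a smooth function $\chi$ with $\chi(0)>0$ and compact support in the interior of $\Sigma$. By Lemma 4 and compactness, there is $\theta\in(0,1)$ such that every chord of $\Sigma$ meeting this support has length at most $\theta$.

Suppose that $p(t)=\varphi(t)/t^2$ is not constant. Since $p$ is monotone, $p(\theta t_0)<p(t_0)$ for some $t_0>0$. On $C=t_0\Sigma$, define
$$f(x)=p(t_0)|x|^2+\varepsilon\chi(x/t_0),$$
with $\varepsilon>0$ so small that $f-p(\theta t_0)|\cdot|^2$ is convex.

Consider a chord of length $t\le t_0$. If it misses the support of the perturbation, then $\Gamma_f=p(t_0)t^2\ge\varphi(t)$. Otherwise $t\le\theta t_0$, and $\Gamma_f\ge p(\theta t_0)t^2\ge\varphi(t)$. Thus $\rho\ge\varphi$. However, equal weights at the vertices give $J_f=\frac13\varphi(t_0)-\varepsilon\chi(0)$, contrary to (c). ∎

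## 4. Application

### 4.1. Dual averages in Bregman algorithms

Let $E$ be a reflexive Banach space and $f:E\to\mathbb R$ a strongly coercive Legendre function. Then $\nabla f$ is a bijection onto $E^*$ with inverse $\nabla f^*$. The Bregman distance is
$$D_f(p,z)=f(p)-f(z)-\langle\nabla f(z),p-z\rangle.$$
Let $\rho_R^*$ be the gauge of $f^*$ on the ball of radius $R$ in $E^*$.

**Corollary 2.** *Let $W$ be a coefficient matrix with $L(W)\le\frac14$. Let $\|\nabla f(z_i)\|\le R$, $\alpha\in\Delta_n$ and $t=\nabla f^*(\sum_i\alpha_i\nabla f(z_i))$. Then, for every $p\in E$,*
$$D_f(p,t)\le\sum_i\alpha_iD_f(p,z_i)-\sum_{i<j}w_{ij}\alpha_i\alpha_j\,\rho_R^*(\|\nabla f(z_i)-\nabla f(z_j)\|). \tag{13}$$
*If $L(W)>\frac14$, then (13) fails for some data with $E=\ell_2^{n-1}$ and $f$ strongly convex with Lipschitz gradient.*

*Proof.* We have $D_f(p,z)=f(p)-\langle\nabla f(z),p\rangle+f^*(\nabla f(z))$. Hence $\sum_i\alpha_iD_f(p,z_i)-D_f(p,t)$ is the Jensen gap of $f^*$ at the points $\nabla f(z_i)$. Both assertions follow from Theorem 1, because conjugation preserves the class of strongly convex functions with Lipschitz gradient on a Euclidean space. ∎

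**Remark 2.** (a) In (2), the pairs containing $z_n$ form a star, which has no triangle. Corollary 2 therefore justifies the simultaneous subtraction in [8, (57)], with $\gamma_n$ there read as $\eta_n$. Adding any further pair creates a triangle, and the corresponding general inequality (13) is false. We make no claim about the other steps of that proof.

(b) Suppose that mappings $T_1,\dots,T_N:E\to E$ satisfy $D_f(p,T_ix)\le D_f(p,x)$ for all $x$, and let
$$x_{k+1}=\nabla f^*\Big(\frac12\nabla f(x_k)+\frac1{2N}\sum_{i=1}^N\nabla f(T_ix_k)\Big).$$
If all these gradients lie in the ball of radius $R$, summing (13) for the star gives
$$\sum_{k\ge1}\frac1N\sum_{i=1}^N\rho_R^*(\|\nabla f(x_k)-\nabla f(T_ix_k)\|)\le4D_f(p,x_1).$$
The same argument based on (1) gives the bound $4ND_f(p,x_1)$.

## 5. Numerical Illustration and Comparison

Let $C\subset\ell_2^2$ be the equilateral triangle with unit sides and center $0$, and let
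$$f(x)=\max\{|x|^2-\tfrac1{12},\,0\}.$$
On each side, $f=|x|^2-\frac1{12}$, so $\rho(1)=1$ by Lemma 4. Equal weights at the vertices give $J_f=\frac14$. One, two and three pairs contribute $\frac19$, $\frac29$ and $\frac13$, respectively. Thus two pairs can be subtracted and three cannot. With the coefficient $\frac34$ of Corollary 1, three pairs give equality.

Table 1 compares the optimal coefficient with the one obtained by averaging (1) over the chosen pairs. All entries are exact.

Table 1: Coefficient of $\sum_{\{i,j\}\in G}\alpha_i\alpha_j\rho_{ij}$.

| Graph $G$ | From (1) | Optimal |
|---|---|---|
| Star with $N$ edges | $1/N$ | $1$ |
| Cycle of length $5$ | $1/5$ | $1$ |
| Triangle | $1/3$ | $3/4$ |
| Complete graph on $4$ vertices | $1/6$ | $2/3$ |
| Complete graph on $10$ vertices | $1/45$ | $5/9$ |
| Complete graph on $n$ vertices | $\frac{2}{n(n-1)}$ | $\frac{n}{2(n-1)}$ |

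## 6. Conclusion

We have found all nonnegative coefficients with which gauge terms can be subtracted from Jensen's inequality in every normed space. They are described by copositivity and, for sets of pairs, by the absence of triangles. The coefficient $1/2$ is always allowed for all pairs, and it is optimal precisely in infinite dimension. In Euclidean dimension $d$, the optimal coefficient is $(d+1)/(2d)$ for $d=1$ and for $d\ge3600$. For $2\le d<3600$, we have proved that this value is an upper bound, but we have not determined whether equality holds.
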